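# Exact Convergence Exponents of Stochastic Subgradient Descent at Sharp Minima Under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Xu and Ji analyzed vanilla and clipped stochastic subgradient descent (SsGD) on weakly convex objectives, under sub-Weibull noise and under noise with a bounded $p$-th central moment ($p$-BCM). We ask what such noises cost near a $\mu$-sharp minimum, where the noiseless method converges linearly. Write the error after $T$ steps, at confidence $1-\delta$, as $e^{-K}$. For vanilla SsGD with the best predetermined step sizes, we determine $K$ up to a factor $1+o(1)$.

For power tails of index $p$ and scale $\sigma$, it is $\frac\mu\sigma(\log\frac1{1-\delta})^{1/p}T^{1-1/p}$. For sub-Weibull tails with $\theta>1$, it is $\mu T/(\sigma\log^\theta(T/\delta))$. For lighter tails, it is $IT/\log(T/\delta)$, where $I$ is an explicit integral of the cumulant generating function. The upper bounds hold in every dimension, and the lower bounds also cover momentum, averaging and mini-batches. Clipping restores the order $T/\log(T/\delta)$ under both noise classes.

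## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}f(x),\qquad f(x)=\mathbb E_\zeta[f(x,\zeta)],$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f+\frac\rho2\|\cdot\|^2$ is convex. A gradient noise $\xi$ is *$\sigma$-sub-Weibull($\theta$)* if $\mathbb E\exp((\|\xi\|/\sigma)^{1/\theta})\le2$. It is *$p$-BCM* if $\mathbb E\|\xi\|^p\le\sigma^p$.

Zhu, Xu and Ji [1] proved high-probability stationarity bounds under these two assumptions and compared them with the smooth case. In their fixed-horizon bound for vanilla SsGD, $\theta$ does not affect the leading dependence on $T$. For $\theta>1$, a factor $\log^{\theta-1}(T/\delta)$ appears in a lower-order term, and they suggest that it may be inherent to the noise.

A weakly convex function can grow linearly away from its minimizers, which a smooth unconstrained function cannot do. Such *sharp* minima occur in phase retrieval and blind deconvolution [2]. Near them the error decays faster than any power of $T$, so the worst-case rates do not reveal the effect of the tails. This leads to two questions.

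> *Q1: How fast can vanilla SsGD approach a sharp minimum under sub-Weibull or $p$-BCM noise?*
>
> *Q2: How much does clipping gain there?*

Our contributions are as follows.

- We find the **exact convergence exponent** of vanilla SsGD, including its leading constant, for power tails, Weibull tails and light tails. The constant involves neither $\rho$, the Lipschitz constant nor the dimension.
- We give an **integral test** for the rates attainable under power tails when the horizon is unknown. In the other two regimes, an unknown horizon costs nothing to first order.
- We show that **clipping gives an exponent of order $T/\log(T/\delta)$**, and that this order is tight. Under $p$-BCM noise, this improves the power of $T$ in the exponent even at constant confidence. Under sub-Weibull noise, the gain is of order $\log^{\max\{0,\theta-1\}}(T/\delta)$.

So at sharp minima, the factor noticed in [1] is unavoidable and affects the leading term. We make no claim about its necessity in the worst-case bound of [1].

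## 2 Related work

### 2.1 Subgradient methods at sharp minima

Without noise, geometrically decaying steps converge linearly on sharp convex [3] and sharp weakly convex [4] functions. For convex problems with stochastic subgradients bounded by $G$, Xu, Lin and Yang [5] reduce the error by a factor $e^{-K}$ with $O((G/\mu)^2K\log(K/\delta))$ samples.

The closest work is that of Davis, Drusvyatskiy and Charisopoulos [2]. They treat weakly convex problems whose stochastic subgradients have second moment at most $\mathsf L^2$. Their bound for plain step decay is $O(\mathsf L^2K^3/(\mu\delta)^2)$ samples, from an initial distance below $\sqrt\delta\mu/\rho$. Their proximal ensemble method needs $O((\mathsf L/\mu)^2K\log(K/\delta))$ samples.

For variance $\sigma^2$, we show that vanilla SsGD needs only $(1+o(1))\sigma^2K^2/(\mu^2\delta)$ samples, from any fixed distance below $2\mu/\rho$. No deterministic step sizes improve this by more than a constant factor.

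In one dimension, the problem is root finding at a jump, recently studied in [6]. There, bisection with data-dependent moves can reach error $e^{-cT}$ [7]. Our lower bounds concern predetermined step sizes, as used in [1]. They are not oracle lower bounds.

### 2.2 SsGD under heavy-tailed noises

The sub-Weibull concentration used in [1] comes from [8]. Clipping under $p$-BCM noise is analyzed in [9–11], and unclipped methods in [12, 13]. Exact tail laws for constant-step SGD on smooth problems appear in [14]. To our knowledge, the exponents at sharp minima have not been determined before.

Our upper bounds adapt several classical tools: exponential drift analysis [15], truncation and the one-big-jump principle [16], and the local adjustment coefficients of ruin theory [17].

## 3 Preliminaries

**Notation.** Let $\mathcal X^*\neq\emptyset$ be the set of minimizers and $f^*$ the minimum value. Put $r_t=\operatorname{dist}(x_t,\mathcal X^*)$, and let $r_0\ge r_1$ be a known bound. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before the $t$-th oracle answer. Throughout,
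$$0<\delta\le\tfrac14,\qquad \delta'=\log\tfrac1{1-\delta},\qquad L=\log(T/\delta).$$

**Assumption 3.1.** The function $f$ is $\rho$-weakly convex on an open convex set containing $\mathcal X$. Its subgradients on $\mathcal X$ have norm at most $G$.

**Assumption 3.2.** For some $\mu\in(0,G]$, we have $f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal X^*)$ on $\mathcal X$.

**Assumption 3.3.** The oracle returns $g_t=\partial_t+\xi_t$, where $\partial_t=\mathbb E_tg_t\in\partial f(x_t)$.

Vanilla SsGD is the iteration $x_{t+1}=\operatorname{Proj}_{\mathcal X}(x_t-\eta_tg_t)$ with deterministic $\eta_t>0$. Clipped SsGD replaces $g_t$ by $\min\{1,\lambda_t/\|g_t\|\}g_t$.

Near $\mathcal X^*$, the Moreau envelope measure of [1] is proportional to the distance. Indeed, let $\bar\rho>\rho$ and $r=\operatorname{dist}(x,\mathcal X^*)\le\mu/\bar\rho$. If $y\in\mathcal X$ is at distance $r'$ from $\mathcal X^*$, then
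$$f(y)+\tfrac{\bar\rho}2\|y-x\|^2\ge f^*+\mu r'+\tfrac{\bar\rho}2(r-r')^2\ge f^*+\tfrac{\bar\rho}2r^2.$$
So the proximal point is the nearest minimizer, and $\|\nabla f_{1/\bar\rho}(x)\|=\bar\rho r$ (compare [2, Lemma 3.5]). We therefore state all results for $r_t$.

We distinguish three noise regimes.

- **(P)** $\mathbb P_t(\|\xi_t\|>u)\le(\sigma/u)^p$ for all $u>0$, where $p>1$.
- **(W)** $\mathbb P_t(\|\xi_t\|>u)\le2e^{-(u/\sigma)^{1/\theta}}$ for all $u>0$, where $\theta>1$.
- **(C)** There is $\bar s\in(0,\infty]$ such that, for $0\le s<\bar s$, we have $\mathbb E_te^{s\|\xi_t\|}\le c_s<\infty$ and $\mathbb E_te^{s\langle v,\xi_t\rangle}\le e^{\Lambda(s)}$ for all unit vectors $v$. Here $\Lambda$ is finite and convex, $\Lambda(0)=0$, and $\Lambda(s)=o(s)$ as $s\to0$.

Under (C), define
$$I=\int_0^{\bar s}\Big(\mu-\frac{\Lambda(s)}s\Big)_+ds.$$
We assume $I<\infty$, which holds whenever $\bar s$ is taken finite. For $\Lambda(s)=\sigma^2s^2/2$ and $\bar s=\infty$, we get $I=\mu^2/\sigma^2$.

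By Markov's inequality, $p$-BCM noise satisfies (P), and sub-Weibull noise with $\theta>1$ satisfies (W). Sub-Weibull noise with $\theta\le1$ has $\mathbb E_te^{\|\xi_t\|/\sigma}\le2e$. A second-order Taylor bound then gives (C) with $\bar s=1/(2\sigma)$ and $\Lambda(s)=6\sigma^2s^2$.

## 4 Main results

### 4.1 Vanilla SsGD under the three noise regimes

Define
$$K^*=K^*(T,\delta)=\begin{cases}(\mu/\sigma)\,(\delta')^{1/p}\,T^{1-1/p}&\text{under (P)},\\ \mu T/(\sigma L^\theta)&\text{under (W)},\\ IT/L&\text{under (C)}.\end{cases}$$
Asymptotic notation refers to $K^*\to\infty$, uniformly in $\delta$, with all other constants fixed. In this limit, $T$, $L$ and $T/K^*$ all tend to infinity.

**Theorem 1.** *Suppose that Assumptions 3.1–3.3 and one of (P), (W), (C) hold. Let $r_0<2\mu/\rho$ and $\gamma\in(0,1)$. There is $K_0$, depending only on $\gamma$, $r_0$ and the constants in the assumptions, with the following property. If $K^*\ge K_0$, then vanilla SsGD with a schedule made of two geometric sequences satisfies*
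$$\mathbb P\big(r_{T+1}\le r_0e^{-(1-\gamma)K^*}\big)\ge1-\delta.$$

The converse holds for a larger class. A *linear method* chooses its $T$ query points by any adaptive rule and returns $\hat x=x_1-\sum_ta_tg_t$, where the real weights $a_t$ are fixed in advance. On unconstrained problems this includes SsGD with arbitrary steps, mini-batches, momentum, iterate averaging and scheduled restarts. Here $T$ counts oracle calls.

**Theorem 2.** *Let $f(x)=\mu|x|$ on $\mathbb R$ and $x_1=r_0$. Let the noises be i.i.d. copies of a variable $\xi$ with a symmetric density, satisfying one of the following.*

- **(P′)** *The density is unimodal, and $\mathbb P(|\xi|>u)\sim(\sigma/u)^p$ with $p>1$.*
- **(W′)** *The density is unimodal, and $\log\mathbb P(|\xi|>u)\sim-(u/\sigma)^{1/\theta}$ with $\theta>1$.*
- **(C′)** *$\mathbb P(\xi>\mu)>0$, $\Lambda(s)=\log\mathbb Ee^{s\xi}$, and $\bar s=\sup\{s:\Lambda(s)<\infty\}>0$.*

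*For every $\gamma>0$ there is $K_0$ such that, when the corresponding $K^*$ is at least $K_0$, every linear method satisfies*
$$\mathbb P\big(|\hat x|>r_0e^{-(1+\gamma)K^*}\big)>\delta.$$

Both theorems apply to the symmetric laws with tails $(1+u/\sigma)^{-p}$ and $e^{-(u/\sigma)^{1/\theta}}$, and to Gaussian and Laplace noise. Hence all three constants are exact. For the two classes of [1] we obtain the following.

**Corollary 1.** *Fix $r_0<2\mu/\rho$. Let $\mathcal K$ be the supremum of the $K$ for which a single schedule of vanilla SsGD guarantees $\mathbb P(r_{T+1}\le r_0e^{-K})\ge1-\delta$ on all problems satisfying Assumptions 3.1–3.3 with noise in the given class.*

1. *For $\sigma$-sub-Weibull($\theta$) noise with $\theta>1$, we have $\mathcal K=(1+o(1))\mu T/(\sigma L^\theta)$.*
2. *For $\sigma$-sub-Weibull($\theta$) noise with $\frac12\le\theta\le1$, we have $\mathcal K=\Theta(T/L)$.*
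3. *For $p$-BCM noise, we have $(1-o(1))K^*\le\mathcal K\le\frac{96p}{p-1}K^*$, with $K^*$ as in (P).*

We next remove the knowledge of $T$.

**Theorem 3.** *Work in the setting of Theorem 1, with $\delta$ fixed.*

1. *Under (W) or (C), there is an infinite schedule such that, with probability at least $1-\delta$, we have $r_t\le r_0e^{-(1-\gamma)K^*(t,\delta)}$ for all large $t$.*
2. *Let $k$ be nondecreasing, with $k(t)\ge4\log t$. Under (P), if $\sum_t(k(t)/t)^p<\infty$, then some schedule and some constant $C$ give*
$$\mathbb P\big(r_t\le Ce^{-k(t)}\text{ for all }t\big)\ge1-\delta.$$
*If the series diverges, no schedule and constant achieve this on an instance of type (P′).*

For example, an exponent of order $t^{1-1/p}/\log^ct$ is attainable exactly when $c>1/p$.

#### 4.1.1 Proof Sketch

Fast convergence requires rapidly decaying steps, so the subgradients can move the iterate only a limited total distance. If the steps shrink by a factor $1+1/m$ per iteration, then $K\approx T/m$. The distance still available at time $t$ is about $\mu m\eta_t$, and a larger displacement is never repaired.

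Under heavy tails, such a displacement comes from a single sample. Thus $\mu m$ must exceed the $(1-\delta)$-quantile of $\max_{t\le T}\|\xi_t\|$, which gives the first two formulas for $K^*$. Under light tails, it comes from a run of samples and has probability about $e^{-Im}$, which gives the third. The following lemma reduces the upper bounds to a scalar random walk.

**Lemma 1.** *Let $x_t^*$ be a measurably chosen nearest minimizer to $x_t$. When $r_t>0$, put $v_t=(x_t-x_t^*)/r_t$. Then*
$$\langle\partial_t,v_t\rangle\ge\mu-\rho r_t/2.\tag{1}$$
*Moreover, $r_{t+1}\le r_t+\eta_tw_t$ for some $w_t$ with $|w_t|\le\|g_t\|$. If $r_t\ge h\eta_t$ with $h>0$, then*
$$w_t=-\langle v_t,g_t\rangle+e_t,\qquad0\le e_t\le\min\{2\|g_t\|,\|g_t\|^2/(2h)\}.$$

The lower bounds must handle arbitrary weights, and the light-tailed case is the hardest. There we show that a weight $a_t\geq0$ contributes at most $(\mu ua_t-\Lambda(ua_t))_+$ to the cost of an irreparable deviation with tilt $u$. Most tilts in a range of logarithmic length $K$ need a total cost of about $L$. Each contribution integrates to at most $I$ against $du/u$, whatever the weight is. Hence $KL\le(1+o(1))IT$.

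### 4.2 Clipped SsGD under the $p$-BCM noises

**Theorem 4.** *Suppose that Assumptions 3.1–3.3 hold, the noise is $p$-BCM with $p\in(1,2]$, and $r_0<\mu/\rho$. Put $\lambda_t\equiv\lambda=\max\{2G,(4\sigma^p/\mu)^{1/(p-1)}\}$. If $T/L$ is large enough, then clipped SsGD with a schedule made of two geometric sequences satisfies, with probability at least $1-\delta$,*
$$r_{T+1}\le r_0\exp\Big(-\frac{\mu T}{6\lambda L}\Big).$$

**Theorem 5.** *Let $\sigma\ge4\mu$, $\delta\le1/20$ and $K\ge3$. Consider a method on $\mathbb R$ with arbitrary adaptive queries and output $\hat x=-\sum_{t\le T}\Psi_t(g_t)$, where the maps $\Psi_t$ are fixed in advance. Suppose that $\mathbb P(|\hat x-x^*|\le r_0e^{-K})\ge1-\delta$ for $f=\mu|\cdot-x^*|$, for both $x^*=\pm r_0$, and for every $p$-BCM oracle. Then*
$$T\ge\frac16\Big(\frac\sigma{4\mu}\Big)^{p/(p-1)}K\log\frac K{10\delta}.$$

When $\lambda>2G$, these bounds match up to a factor depending only on $p$. Theorem 5 covers all step sizes and thresholds at batch size one. For $\sigma=4\mu$, its hard oracle has $|g_t|=2\mu$, so thresholds $\lambda_t\ge2G$ never act. The bound $\Omega(K\log(K/\delta))$ on the number of samples therefore holds for the mini-batch method of [1] at every batch size.

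That oracle has bounded noise, and sub-Weibull noise has finite variance. So the clipped exponent is also $\Theta(T/L)$ under sub-Weibull noise, once $\sigma/\mu$ exceeds a constant depending on $\theta$. Together with Corollary 1, this answers Q2.

#### 4.2.1 Proof Sketch

At a sharp minimum, the clipping bias only needs to stay below $\mu$. A constant threshold achieves this and puts the method in regime (C). For the lower bound, we find $\Omega(K)$ disjoint blocks of samples, each of which can cause an irreparable error.

## 5 Conclusion

At sharp minima of weakly convex objectives, the noise tail determines the convergence exponent of vanilla SsGD. We found this exponent exactly in three regimes, with a transition at $\theta=1$. Clipping removes the dependence on the tail index up to constants. The results are local and asymptotic, and we have not optimized the threshold $K_0$.

## A Technical Lemmas

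### A.1 Proof of Lemma 1

Weak convexity gives $f^*\ge f(x_t)-r_t\langle\partial_t,v_t\rangle-\rho r_t^2/2$. Sharpness then gives (1).

Put $w_t=(\|x_t-x_t^*-\eta_tg_t\|-r_t)/\eta_t$. The projection is nonexpansive and fixes $x_t^*$, so $r_{t+1}\le r_t+\eta_tw_t$. The remaining claims follow from the triangle inequality and from
$$0\le\|a+b\|-\|a\|-\frac{\langle a,b\rangle}{\|a\|}\le\frac{\|b\|^2}{2\|a\|}.\qquad\square$$

### A.2 One geometric stage

A *stage* of $n$ steps has parameters $R,\nu,\beta,m>0$ and $\alpha\in(0,1)$ with $\nu+\beta\le\mu-\rho R/2$. It starts from $r_1\le\alpha R$ and uses
$$\eta_t=\frac R{\nu m}\Big(1+\frac1m\Big)^{-t}.$$
Define $\eta_0$ by the same formula and put $z_t=r_t/\eta_{t-1}$, so that $z_1\le\alpha\nu m$. The stage *fails* if $z_t>\nu m$ for some $t\le n+1$. Otherwise, $r_t\le R(1+1/m)^{1-t}$ for all these $t$.

By Lemma 1, $z_{t+1}\le z_t+J_t$, where $J_t=z_t/m+w_t$. If $z_t\le\nu m$, then $r_t\le R$ and $|J_t|\le U_t:=2G+\|\xi_t\|$. If also $z_t\ge h$, then
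$$J_t-e_t\le\frac{z_t}m-\nu-\beta-\langle v_t,\xi_t\rangle,\qquad0\le e_t\le\min\Big\{2U_t,\frac{U_t^2}{2h}\Big\}.\tag{2}$$

**Lemma 2.** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and right derivative $s(z)\le s_1$. For $M\in(0,\infty]$, put $\chi_t=\mathbf 1\{\|\xi_t\|\le M\}$. Suppose that*

- *(i) $\mathbb E_t[e^{s(z_t)J_t}\chi_t]\le1$ whenever $h\le z_t\le\nu m$;*
- *(ii) $\mathbb E_t[e^{s_1U_t}\chi_t]\le1+A$, where $A\ge0$.*

*Then the probability that the stage fails while $\chi_1=\dots=\chi_n=1$ is at most*
$$(1+nAe^{s_1h})\,e^{-[\varphi(\nu m)-\varphi(\alpha\nu m)]}.\tag{3}$$

*Proof.* Concavity and $s(z)\ge0$ give $\varphi(z_{t+1})\le\varphi(z_t)+s(z_t)J_t$. Put $V_t=e^{\varphi(z_t)}\prod_{i<t}\chi_i$. Before failure, we have $\mathbb E_tV_{t+1}\le V_t+Ae^{s_1h}$. This follows from (i) if $z_t\ge h$, and from (ii) if $z_t<h$.

Stop at failure or at time $n+1$. The stopped value has mean at most $e^{\varphi(\alpha\nu m)}+nAe^{s_1h}$. On the event in question, it is at least $e^{\varphi(\nu m)}$. Markov's inequality gives (3). $\square$

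### A.3 Barriers for linear methods

Consider a linear method on $f=\mu|x|$, with i.i.d. noise having a symmetric density. Suppose that
$$\mathbb P(|\hat x|\le\varepsilon)\ge1-\delta,\qquad\varepsilon=r_0e^{-K}.\tag{4}$$
After absorbing signs, $\hat x=r_0+\sum_ta_t(c_t+\xi_t)$. Here $a_t\ge0$, and $c_t$ is determined by the past with $|c_t|\le\mu$. For $t\le T+1$, put
$$Z_t=r_0+\sum_{i<t}a_i(c_i+\xi_i),\qquad S_t=\sum_{i\ge t}a_i\xi_i,\qquad b_t=\varepsilon+\mu\sum_{i\ge t}a_i.$$

**Lemma 3.** *Let $\tilde b_t\ge b_t$ be deterministic, with $\mathbb P(S_t>\tilde b_t-b_t)\le\omega\le\frac12$ for all $t$. Then*
$$\mathbb P(\exists t:|Z_t|>\tilde b_t)\le\delta/(1-\omega).$$
*Suppose further that $[i_l,j_l]$ are disjoint time intervals with $\mathbb P_{i_l}(|Z_{j_l+1}|>\tilde b_{j_l+1})\ge p_l$. Then*
$$\sum_lp_l\le-\log\Big(1-\frac\delta{1-\omega}\Big)\le3\delta.\tag{5}$$

*Proof.* If $|\hat x|\le\varepsilon$, then $|Z_t+S_t|\le b_t$ for all $t$. At the first $t$ with $|Z_t|>\tilde b_t$, success requires $S_t$ to have the opposite sign and to satisfy $|S_t|>\tilde b_t-b_t$. Since $S_t$ is symmetric and independent of the past, this has conditional probability at most $\omega$. This proves the first claim.

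By successive conditioning, the probability of no crossing is at most $\prod_l(1-p_l)$. This gives (5). $\square$

The choice $\tilde b=b$, $\omega=\frac12$ is always allowed. It shows that $\mathbb P(|Z_t|\le b_t)\ge\frac12$ for every $t$. Since $\xi$ has a density, short intervals have uniformly small probability. Hence
$$b_1\ge r_0,\qquad a_t\le C_1b_{t+1},\tag{6}$$
where $C_1$ depends only on the law of $\xi$.

Write $\bar F(u)=\mathbb P(|\xi|>u)$, with $\bar F(\infty)=0$. If the density is also unimodal, an interval of given length has the largest probability when it is centered. In that case,
$$\mathbb P_t(|Z_{t+1}|>\tilde b_{t+1})\ge\bar F(1/\kappa_t),\qquad\kappa_t:=a_t/\tilde b_{t+1}\le C_1.\tag{7}$$

## B Vanilla SsGD

### B.1 Proof of Theorem 1

Fix $\tau\in(0,\frac14)$. We first choose $m$, for a stage with fixed $R,\alpha,\nu,\beta$ and $n\le T$, so that (3) is $o(\delta)$.

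**Cases (P) and (W).** Let $W$ be a random variable whose tail is the assumed bound, capped at one. Put $U=2G+W$, which stochastically dominates the conditional law of $U_t$. With $a=(1+\tau)^{-1/2}$, define
$$\begin{aligned}\text{(P):}&\quad\ell(u)=a(p-1)\log(1+u),&M&=\sigma\big(T/((1-\tau)\delta')\big)^{1/p};\\ \text{(W):}&\quad\ell(u)=a(u/\sigma)^{1/\theta},&M&=\sigma\log^\theta(4T/\delta).\end{aligned}$$
In both cases $\ell$ is concave, $\ell(0)=0$, and $\mathbb E[Ue^{\ell(U)}]<\infty$.

Put $M'=M+2G$, $s_1=\ell(M')/M'$ and $\varphi(z)=s_1z$. Then $s_1\to0$, and concavity gives $s_1\min\{U,M'\}\le\ell(U)$. By dominated convergence,
$$\psi:=\mathbb E\big[U(e^{s_1\min\{U,M'\}}-1)\big]+\mathbb E\big[U\mathbf 1\{W>M\}\big]\to0.$$
Apply $e^y\le1+y+|y|(e^{|y|}-1)$ to $y=s_1J_t\chi_t$. For $h\le z_t\le\nu m$, inequality (2) yields
$$\mathbb E_t[e^{s_1J_t}\chi_t]\le1+s_1(\mathbb E_tJ_t+\psi)\le1+s_1\big(-\beta+\mathbb E\min\{2U,U^2/(2h)\}+\psi\big).$$
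Choose a constant $h$ that makes the last expectation at most $\beta/2$. Then (i) holds for large $K^*$. The same computation gives (ii) with $A=s_1(\mathbb EU+\psi)$.

Take
$$m=\frac{(1+\tau)M'}{(1-\alpha)\nu}.$$
Then (3) is $O\big((1+Ts_1)e^{-(1+\tau)\ell(M)}\big)$.

Under (P), we have $T/M\to\infty$ and $T/M=O(\delta M^{p-1})$. So (3) is
$$O\big(\delta M^{(p-1)(1-\sqrt{1+\tau})}\log M\big)=o(\delta).$$
For large $T$, all $T$ noises have norm at most $M$ with probability at least
$$\big(1-(1-\tau)\delta'/T\big)^T\ge e^{-(1-\tau/2)\delta'}\ge1-\delta+\tau\delta/4.$$

Under (W), (3) is $O(T(\delta/T)^{\sqrt{1+\tau}})=o(\delta)$. All $T$ noises have norm at most $M$ with probability at least $1-\delta/2$.

**Case (C).** Take $M=\infty$ and fix $s_1\in(0,\bar s)$. The function $q(s)=(\nu-\Lambda(s)/s)_+$ is continuous and nonincreasing on $(0,s_1]$, with $q(0+)=\nu$. Define
$$\varphi(z)=\int_0^{s_1}\min\{z,mq(s)\}\,ds.$$
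Its right derivative $s(z)$ is the length of $\{s\in(0,s_1]:mq(s)>z\}$.

Let $h\le z_t\le\nu m$ and $s=s(z_t)$. Condition (i) is trivial if $s=0$. Otherwise, continuity gives $mq(s)\ge z_t>0$, so $z_t/m\le\nu-\Lambda(s)/s$. By (2), $\mathbb E_te^{s(J_t-e_t)}\le e^{-s\beta}$. Also $e^{sJ_t}-e^{s(J_t-e_t)}\le se_te^{sJ_t}$. Therefore
$$\mathbb E_te^{sJ_t}\le1-s\beta e^{-s_1\beta}+\frac s{2h}\mathbb E_t[U_t^2e^{s_1U_t}].$$
The last expectation is bounded by a constant because $s_1<\bar s$. So (i) holds for a large constant $h$, and (ii) holds with a constant $A$.

Moreover,
$$\varphi(\nu m)-\varphi(\alpha\nu m)=mI',\qquad I'=\int_0^{s_1}\Big((1-\alpha)\nu-\frac{\Lambda(s)}s\Big)_+ds>0.$$
With $m=(1+\tau)L/I'$, the bound (3) is $O(T(\delta/T)^{1+\tau})=o(\delta)$.

**Combining two stages.** Choose $R_1\in(r_0,2\mu/\rho)$ and $R_2=\min\{r_0,2\tau\mu/\rho\}$.

- The first stage has $R=R_1$, $\alpha=r_0/R_1$ and $\nu=\beta=(\mu-\rho R_1/2)/2$.
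- The second has $R=R_2$, $\alpha=\tau$, $\nu=(1-2\tau)\mu$ and $\beta=\tau\mu$.

Their parameters $m_1,m_2$, chosen as above, are both of order $T/K^*$. Run the first stage for the least $n_1$ with $R_1(1+1/m_1)^{-n_1}\le\tau R_2$. Then $n_1=O(m_1)=o(T)$. Run the second stage for the remaining steps.

By the estimates above, for large $K^*$, with probability at least $1-\delta$ neither stage fails. On this event,
$$\log(r_0/r_{T+1})\ge(T-n_1)\log(1+1/m_2)=(1-o(1))T/m_2.$$
In each case, $T/(m_2K^*)$ converges to a constant. This constant tends to one as $\tau\downarrow0$ and, under (C), as $s_1\uparrow\bar s$. Choosing these parameters according to $\gamma$ completes the proof. $\square$

### B.2 Proof of Theorem 2

Suppose that (4) holds with $K=(1+\gamma)K^*$. Fix $\tau\in(0,\frac18)$, small in terms of $\gamma$ and the noise law.

**Cases (P′) and (W′).** Splitting $\xi$ at a level $M$ gives, for all nonnegative weights,
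$$\mathbb E\Big|\sum_ia_i\xi_i\Big|\le M\Big(\max_ia_i\sum_ia_i\Big)^{1/2}+\mathbb E\big[|\xi|\mathbf 1\{|\xi|>M\}\big]\sum_ia_i.$$
Take $M$ large and use the AM–GM inequality. The right side is then at most $\tau^2(\mu\sum_ia_i+A\max_ia_i)$ for a constant $A$. Define
$$\tilde b_{T+1}=(1+\tau)\varepsilon,\qquad\tilde b_t=\max\{\tilde b_{t+1}+(1+\tau)\mu a_t,\ Aa_t\}.$$
Then $\tilde b_t\ge(1+\tau)b_t$ and $\tilde b_t\ge A\max_{i\ge t}a_i$. Hence $\mathbb E|S_t|\le2\tau^2\tilde b_t$ and $\tilde b_t-b_t\ge\tau\tilde b_t/2$. By Markov's inequality and symmetry, Lemma 3 applies with $\omega=2\tau$. With (7), it gives
$$\sum_t\bar F(1/\kappa_t)\le\delta_\tau:=-\log\Big(1-\frac\delta{1-2\tau}\Big)\le3\delta.\tag{8}$$
Note that $\delta_\tau/\delta'\to1$ as $\tau\to0$, uniformly in $\delta$.

Fix a large constant $u_0\ge A$. By (8), only $O(1)$ indices have $\kappa_t>1/u_0$. Each of them has $\tilde b_t/\tilde b_{t+1}=O(1)$, since $\kappa_t\le C_1$. Every other index has $\tilde b_t/\tilde b_{t+1}=1+(1+\tau)\mu\kappa_t$. By (6), $\tilde b_1/\tilde b_{T+1}\ge e^K$. Therefore
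$$K\le(1+\tau)\mu\sum_{t:\,\kappa_t\le1/u_0}\kappa_t+O(1).\tag{9}$$

Under (P′), choose $u_0$ so that $\bar F(u)\ge(1-\tau)(\sigma/u)^p$ for $u\ge u_0$. By (8) and Hölder's inequality, the sum in (9) is at most
$$\sigma^{-1}\big(\delta_\tau/(1-\tau)\big)^{1/p}T^{1-1/p}.$$

Under (W′), put $F_0(u)=e^{-(1+\tau)(u/\sigma)^{1/\theta}}$. Choose $u_0$ so that, on $[u_0,\infty)$, we have $\bar F\ge F_0$ and $uF_0(u)$ decreases. Define $u_1$ by $F_0(u_1)=\delta/(\tau T)$, so that $u_1\sim\sigma(L/(1+\tau))^\theta$. Considering $1/\kappa\ge u_1$ and $1/\kappa<u_1$ separately shows that
$$\kappa\le\frac1{u_1}+\frac{\bar F(1/\kappa)}{u_1F_0(u_1)}\qquad\text{for }\kappa\le1/u_0.$$
By (8), the sum in (9) is at most $(1+3\tau)T/u_1$.

In both cases, for small $\tau$, (9) gives $K\le(1+\gamma/2)K^*+O(1)$. This is a contradiction for large $K^*$.

**Case (C′).**

*Step 1: truncation.* Put $\bar\xi_t=\xi_t\mathbf 1\{|\xi_t|\le M\}$, with $M$ so large that $\mathbb P(\bar\xi_t>\mu)>0$. Define
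$$\Lambda_M(s)=\log\mathbb Ee^{s\bar\xi_t},\qquad H(s)=\mu s-\Lambda_M(s),\qquad I_M=\int_0^\infty H_+(s)\frac{ds}s.$$
The function $H$ is smooth and concave, with $H(0)=0$, $H'(0)=\mu$ and $H(s)\to-\infty$. So $I_M<\infty$. By symmetry, $\Lambda_M(s)=\log\mathbb E\cosh(s\bar\xi_t)$ increases to $\Lambda(s)$ as $M\to\infty$. Hence $I_M\downarrow I$. Fix $M$ with $I_M\le(1+\tau)I$.

Choose $s_0$ with $H(s_0)>0>H'(s_0)$, and put $c=\min\{H(s_0)/s_0,-H'(s_0)\}$. Concavity gives $sH'(s)\le H(s)$. Considering $s\le s_0$ and $s>s_0$ separately, we obtain
$$cs\le2H_+(s)-sH'(s)\qquad(s\ge0).\tag{10}$$
As $s\to\infty$, the exponentially tilted law of the bounded variable $\bar\xi_t$ concentrates at the top of its support. Therefore
$$\Lambda_M''(s)\to0,\qquad H(s)-sH'(s)=s\Lambda_M'(s)-\Lambda_M(s)=o(s).\tag{11}$$

*Step 2: many tilts are cheap.* Put $\Sigma(u)=\sum_tH_+(ua_t)$. A change of variables gives $\int_0^\infty\Sigma(u)\,du/u\le I_MT$. Let $C_2=1+3\mu/c$. Call $u$ *cheap* if
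$$C_2L/r_0\le u\le\tau L/\varepsilon\quad\text{and}\quad\Sigma(u)\le(1-4\tau)L.$$
By Markov's inequality, for small $\tau$ and large $K^*$, the cheap set has $du/u$-measure at least
$$K-\log\frac{C_2}\tau-\frac{1+\tau}{1-4\tau}K^*\ge\frac\gamma2K^*.\tag{12}$$

*Step 3: a time block for each cheap $u$.* Put $s_t=ua_t$. Let $j$ be the largest index with $ub_j>\tau L$. It satisfies $1\le j\le T$, because $ub_1\ge C_2L$ and $ub_{T+1}\le\tau L$.

For $i\le j+1$, put $D_i=-\sum_{t=i}^js_tH'(s_t)$. By (10),
$$ub_i=ub_{j+1}+\mu\sum_{t=i}^js_t\le\tau L+\frac\mu c(2L+D_i).$$
So $D_i<2\tau L$ implies $ub_i<C_2L$. In particular, $D_1\ge2\tau L$.

Now let $i$ be the largest index with $D_i\ge2\tau L$. Then $i\le j$ and $ub_{i+1}<C_2L$. With $C_3=(1+\mu C_1)C_2$, inequality (6) gives
$$\tau L<ub_t\le C_3L\quad(i\le t\le j),\qquad\sum_{t=i}^js_t\le C_3L/\mu.\tag{13}$$

*Step 4: the block can cross the barrier.* Let $\mathbb Q$ be the product law that tilts each $\bar\xi_t$, for $i\le t\le j$, by $e^{s_t\bar\xi_t-\Lambda_M(s_t)}$. For $Y=\sum_{t=i}^js_t\bar\xi_t$, we have
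$$\mathbb E_{\mathbb Q}Y=\mu\sum_{t=i}^js_t+D_i\ge ub_i+\tau L,\qquad\operatorname{Var}_{\mathbb Q}Y=\sum_{t=i}^js_t^2\Lambda_M''(s_t)=o(L^2).$$
The variance estimate uses (11) and (13). By Chebyshev's inequality, the event $E=\{Y>ub_i\}$ has $\mathbb Q(E)=1-o(1)$.

The relative entropy is $\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t=i}^j(H(s_t)-s_tH'(s_t))$. Its term with $t=i$ is $o(L)$, again by (11) and (13). The other terms sum to at most $\Sigma(u)+D_{i+1}\le(1-2\tau)L$. The data-processing inequality gives
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$
Hence $\mathbb P(E)\ge e^{-(1-\tau)L}$ for large $L$, uniformly in $u$ and in the weights.

Given the $\bar\xi_t$, the remainders $\xi_t-\bar\xi_t$ are independent and symmetric. Thus
$$\mathbb P\Big(\sum_{t=i}^ja_t\xi_t>b_i\Big)\ge\tfrac12e^{-(1-\tau)L},$$
and the same holds in the negative direction. A deviation of this size in the direction of $Z_i$ forces $|Z_{j+1}|>b_i-\mu\sum_{t=i}^ja_t=b_{j+1}$. If $Z_i=0$, either direction works.

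*Step 5: conclusion.* By (13), cheap values whose ratio is at least $C_3/\tau$ have disjoint blocks. By (12), there are $\Omega(K^*)$ cheap values that are pairwise separated in this way. Inequality (5), with $\tilde b=b$, gives $K^*e^{-(1-\tau)L}=O(\delta)$. The left side equals $I\delta e^{\tau L}/L$, so this is impossible for large $L$. $\square$

### B.3 Proof of Corollary 1

Theorem 1 gives all three lower estimates on $\mathcal K$. For the upper estimates we take $f=\mu|x|$.

**Part 1.** The symmetric law with tail $(1+u)^{-2}e^{-(u/\sigma)^{1/\theta}}$ is unimodal, because this tail is convex. It also has $\mathbb Ee^{(|\xi|/\sigma)^{1/\theta}}<\infty$. Mix it, with a small weight, into a narrow centered uniform law. The mixture is $\sigma$-sub-Weibull($\theta$) and satisfies (W′), so Theorem 2 applies.

**Part 2.** Mix in the uniform law on $[-2\mu,2\mu]$ instead, and use (C′).

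**Part 3.** For $u\ge\sigma$, let $\xi$ be uniform on $[-2u,2u]$ with probability $\frac12(\sigma/(2u))^p$, and uniform on $[-\sigma/2,\sigma/2]$ otherwise. These laws are symmetric, unimodal and $p$-BCM. Their densities are at most $1/\sigma$, so we may take $C_1=4/\sigma$.

Suppose that one schedule satisfies (4) for all of them. By (5) and (7) with $\tilde b=b$,
$$\#\{t:\kappa_t\ge1/u\}\le12\delta(2u/\sigma)^p.$$
For $0<y\le4/\sigma$, taking $u=4/y$ bounds $\#\{t:\kappa_t\ge y\}$. Since $K\le\log(b_1/b_{T+1})$, we obtain
$$K\le\mu\sum_t\kappa_t\le\mu\int_0^\infty\min\Big\{T,12\delta\Big(\frac8{\sigma y}\Big)^p\Big\}dy=\frac{8p\mu}{(p-1)\sigma}(12\delta)^{1/p}T^{1-1/p}.$$
This is at most $\frac{96p}{p-1}K^*$. $\square$

### B.4 Proof of Theorem 3

The proof of Theorem 1 works with the same $K_0$ for every initial radius $r\le r_0$, after multiplying $R_1$ and $R_2$ by $r/r_0$. On its good event, all iterates stay within $R_1r/r_0$ of $\mathcal X^*$.

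We concatenate such runs, with lengths $T_j$ and failure probabilities $\delta_j$, for $j\ge j_0$. Each run starts from the radius guaranteed by the previous one. We take $j_0$ so large that $\sum_j\delta_j\le\delta$ and Theorem 1 applies to every run.

**Part 1.** Take $T_j=\lceil e^{\sqrt j}\rceil$ and $\delta_j=j^{-2}$, and use Theorem 1 with $\gamma/2$. For $N_j=\sum_{i=j_0}^jT_i$, we have $T_{j+1}=o(N_j)$ and $\log(T_j/\delta_j)\sim\log N_j$. So at time $t$, the exponents of the completed runs add up to at least $(1-\gamma/2-o(1))K^*(t,\delta)$.

**Part 2, convergent series.** Take $T_j=2^j$, and define $\delta_j$ by $K^*(2^j,\delta_j)=2k(2^{j+2})$. Then $\delta_j=O(k(2^{j+2})^p2^{-j(p-1)})$. These numbers are summable, by grouping the given series into dyadic blocks.

Use Theorem 1 with $\gamma=\frac12$. During run $j+1$ we have $t\le2^{j+2}$, and hence $r_t\le R_1e^{-k(2^{j+2})}\le R_1e^{-k(t)}$. The first run is absorbed in $C$.

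**Part 2, necessity.** Suppose that a schedule achieves the bound. Then (4) holds for every $T$, with $a_t=\eta_t$ and $\varepsilon=Ce^{-k(T+1)}$. Applying (6) at the last step gives $\eta_t=O(e^{-k(t)})$. Since $k$ is nondecreasing and $k(t)\ge4\log t$,
$$b_t^\infty:=\mu\sum_{i\ge t}\eta_i=O(e^{-k(t)/2}).$$
Let $T\to\infty$ in (5) and (7), with $\tilde b=b$. The ratios $\kappa_t=\eta_t/b_{t+1}^\infty$ are bounded and satisfy $\sum_t\bar F(1/\kappa_t)<\infty$. By (P′), $\sum_t\kappa_t^p<\infty$. Also,
$$k(t)/2\le\log(b_1^\infty/b_t^\infty)+O(1)\le\mu\sum_{i<t}\kappa_i+O(1).$$
Hardy's inequality, $\sum_t(\frac1t\sum_{i\le t}\kappa_i)^p\le(\frac p{p-1})^p\sum_t\kappa_t^p$, now gives $\sum_t(k(t)/t)^p<\infty$. $\square$

## C Clipped SsGD

### C.1 Proof of Theorem 4

Let $\tilde g_t$ be the clipped vector. We use the standard clipping estimates, as in [1, 10]. Since $\lambda\ge2G$ and clipping is nonexpansive,
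$$\|\tilde g_t-g_t\|\le(\|\xi_t\|-\lambda/2)_+,\qquad\|\tilde g_t-\partial_t\|\le\min\{\|\xi_t\|,3\lambda/2\}.$$
It follows that
$$\|\mathbb E_t\tilde g_t-\partial_t\|\le2\sigma^p\lambda^{1-p}\le\frac\mu2,\qquad\mathbb E_t\|\tilde g_t-\mathbb E_t\tilde g_t\|^2\le\frac32\sigma^p\lambda^{2-p}\le\frac{\mu\lambda}2.$$
The centered noise has norm at most $2\lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it satisfies (C) with $\bar s=1/(2\lambda)$ and $\Lambda(s)=\mu\lambda s^2/2$.

The proof of Theorem 1 uses the conditional mean only through (1) and a bound on its norm. The mean $\mathbb E_t\tilde g_t$ satisfies both, with $\mu/2$ and $G+\mu/2$ in place of $\mu$ and $G$. So that proof applies with
$$I=\int_0^{1/(2\lambda)}\Big(\frac\mu2-\frac{\mu\lambda s}2\Big)ds=\frac{3\mu}{16\lambda}.$$
Taking $\gamma=1/9$ gives the claim. $\square$

### C.2 Proof of Theorem 5

Put $\pi=(4\mu/\sigma)^{p/(p-1)}$. The oracle returns $g_t=(2\mu/\pi)\iota_to_t$, where the $\iota_t$ are independent Bernoulli($\pi$) variables. The sign $o_t$ is that of the query minus $x^*$, flipped independently with probability $\frac14$. We use the sign $+1$ at $x^*$. This oracle is unbiased, and its noise has $L^p$ norm at most $4\mu\pi^{1/p-1}=\sigma$.

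By Markov's inequality, some pattern $(\iota_t)$ has $n\le2\pi T$ ones and conditional failure probability at most $4\delta\le\frac15$ on both instances. Condition on this pattern and number the informative samples $1,\dots,n$. Then $\hat x=c+\sum_ka_ko_k$, where $c$ and the $a_k$ are deterministic and common to both instances. Given the past, each $o_k$ takes either sign with probability at least $\frac14$.

Put
$$b_k=r_0e^{-K}+\sum_{i\ge k}|a_i|,\qquad Z_k=c-x^*+\sum_{i<k}a_io_i.$$
If $|Z_k|>b_k$, failure is certain. One of the two instances has $|Z_1|\ge r_0$, so $b_1\ge r_0$.

Call a block $[i,j]$ *critical* if $b_i>2b_{j+1}$. If all its terms have the sign of $Z_i$ (or a common sign, if $Z_i=0$), then $|Z_{j+1}|>b_{j+1}$. This has conditional probability at least $4^{-(j-i+1)}$. In particular, no critical block has length one, so $b_k\le2b_{k+1}$ for all $k$.

Starting from the end, repeatedly cut off the shortest critical block. Each block multiplies $b$ by at most four, and the remaining initial segment multiplies it by at most two. So there are $N\ge(K-\log2)/\log4\ge K/2$ blocks. Their lengths $n_l$ satisfy
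$$\sum_l4^{-n_l}\le-\log(1-4\delta)\le5\delta.$$
By Jensen's inequality,
$$2\pi T\ge\sum_ln_l\ge N\log_4\frac N{5\delta}\ge\frac K2\log_4\frac K{10\delta}.$$
Since $4\log4<6$, the theorem follows. $\square$
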